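# Pricing Social Visibility with Ratio 1 − 1/e + Ω(1/h) in Networks of List Width h

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator of an online social network (OSN) can sell visibility by paying some users (suppliers) to follow others (requesters). Zheng, Xie and Lui showed how to choose the price and the suppliers so as to earn a $1-1/e$ fraction of the optimal revenue, minus an additive error, under a Lipschitz hypothesis. We give a deterministic polynomial-time algorithm that needs no such hypothesis, has no additive error, and attains the ratio $1-1/e+1/(20eh)$ on every instance. The parameter $h$, called the list width, is at most the size of a hub labeling of the network. For two-hop visibility it is at most the degeneracy plus one, so it can stay constant while in-degrees and out-degrees grow. The algorithm does not need to know $h$. Under the Unique Games Conjecture, the order $1/h$ of the gain is optimal for $h\ge3$ and visibility of at least two hops. The same algorithm gains $\Omega(1/c)$ when the 2-shallow cell complexity is linear with constant $c$, which improves the $\Omega(1/c^2)$ gain of Bhore, Chan and Manurangsi in the unit-cost case.

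## I. Introduction

Content posted in an OSN reaches its author's followers and, through sharing, users a few hops further away. Authors who want a larger audience may pay for new followers. Zheng, Xie and Lui [1] modeled a market in which the operator posts a price per unit of added visibility, recruits at most $b$ suppliers, and keeps a fixed share of the payments. Their main guarantee [1, Corollary 1] is
$$\text{revenue}\ \ge\ (1-1/e)\,\mathrm{OPT}-\beta\epsilon .$$
Here $\epsilon$ is the step of a price grid, and the revenue of their greedy supplier selection is assumed to be $\beta$-Lipschitz in the price.

Supplier selection contains maximum coverage, so no constant above $1-1/e$ is attainable on all networks unless P = NP [3]. Better ratios are known when each user is close to few suppliers [4], or when the suppliers' audiences have linear shallow cell complexity [5]. Both conditions can fail in very sparse networks. We therefore ask: *can the operator beat $1-1/e$ in sparse networks with unbounded degrees, and by how much?*

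There are two obstacles. Greedy selection can be stuck near $1-1/e$ even at degeneracy two. Independent rounding of the linear program (LP) wastes budget by reaching the same user several times. We draw twice as many suppliers as the budget allows, pair up those whose audiences overlap, and keep one from each pair. Our contributions are as follows.

- We obtain, deterministically and in polynomial time, the ratio
$$1-\frac1e+\max\Big\{\frac1{20eh},\ \frac1{10^4c}\Big\}$$
on every instance (Theorem 5). The list width $h$ and the cell density $c$ are defined in Section II. The gain is a constant when either is bounded.
- For two-hop visibility in networks of degeneracy at most $d$, with $d\ge3$, we show that the approximation threshold is $1-1/e+\Theta(1/d)$. The upper bound assumes the Unique Games Conjecture (UGC). The analogous statement holds for hub labels and visibility of any number of hops from two upward (Corollary 1).

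## II. Model & Problem Formulation

### A. The Social Visibility Model

We use the model of [1]. The OSN is a directed graph $\mathcal G=(\mathcal U,\mathcal E)$, and $D(v,u)$ is the directed distance from $v$ to $u$, with $D(v,v)=0$. Given a threshold $\tau\in\mathbb N_+$, user $u$ is visible to user $v$ if $D(v,u)\le\tau$.

Requesters and suppliers form disjoint sets $\mathcal R,\mathcal S\subseteq\mathcal U$. The suppliers that can relay content to $v$ are
$$\mathcal N_v=\{s\in\mathcal S: D(v,s)\le\tau-1\}.$$
We say that $s$ *covers* $v$ if $s\in\mathcal N_v$. Let $f=\max_v|\mathcal N_v|$, and let $\Delta$ be the largest number of users covered by one supplier.

### B. Pricing the Social Visibility

Requester $r$ has valuation $p_r\in[0,1]$ and supplier $s$ has valuation $q_s\in[0,1]$. The operator posts prices $p$ and $q=\alpha p$, where $\alpha\in(0,1)$ is given. All these inputs are rational. The willing users are
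$$\widetilde R(p)=\{r:p_r\ge p\},\qquad \widetilde S(q)=\{s:q_s\le q\}.$$
Each supplier in the selected set $\mathcal M$ adds an edge to each willing requester. Let $I(p,\mathcal M)$ count the pairs $(v,r)$ with $r\in\widetilde R(p)$ such that $r$ becomes newly visible to $v$.

**Problem 1 (Optimal pricing).** Maximize $R(p,\alpha p,\mathcal M)=(1-\alpha)\,p\,I(p,\mathcal M)$ over $p\in[0,1]$ and $\mathcal M\subseteq\widetilde S(\alpha p)$ with $|\mathcal M|\le b$.

We write OPT for the optimum and assume without loss of generality that $1\le b\le|\mathcal S|$.

### C. Measuring Network Structure

A *list* is a sequence of distinct suppliers. An *interval* is a set of consecutive entries of a list.

**Definition 1.** The *list width* $h$ is the least positive integer for which some family of lists has both of these properties:

- every supplier occurs in at most $h$ lists;
- every $\mathcal N_v$ is a union of at most $h$ intervals of these lists.

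**Lemma 1.** Let $k\in\mathbb N_+$. Each of the following implies $h\le k$.

(a) The network has *hub labels* of size $k$ (cf. [8]). That is, there are sets $H^+(v),H^-(s)\subseteq\mathcal U$ of size at most $k$ such that, whenever $s\in\mathcal N_v$, some $z\in H^+(v)\cap H^-(s)$ satisfies $D(v,z)+D(z,s)\le\tau-1$.

(b) The underlying undirected graph has weak $(\tau-1)$-coloring number [9] at most $k$. For $\tau=2$ this means that its degeneracy is at most $k-1$, i.e., every subgraph has a vertex of degree at most $k-1$.

(c) $\tau=2$, every user belongs to between $1$ and $k$ communities, and two users follow each other exactly when they share a community. There are no other edges.

(d) $f\le k$ or $\Delta\le k$.

Cases (a)–(c) place no bound on $f$ or $\Delta$. Our second parameter is the 2-shallow cell constant used in [5].

**Definition 2.** The *cell density* $c$ is the least real $c\ge1$ such that, for every $\mathcal T\subseteq\mathcal S$, at most $c|\mathcal T|$ distinct two-element sets have the form $\mathcal N_v\cap\mathcal T$.

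Deleting suppliers increases neither $h$ nor $c$.

## III. Algorithms for Optimal Pricing

We first bound the gain that any efficient algorithm can achieve. We then select suppliers at a fixed price, and finally select the price. Proofs are in the Appendix.

### A. Hardness Analysis

**Theorem 1.** Assume the UGC, and fix $k\ge3$ and $\tau\ge2$. It is NP-hard to approximate Problem 1 within $1-\frac1e+\frac{9}{4ek}$. This holds even on instances whose list width, hub label size and degeneracy are all at most $k$.

Theorem 1 shows that a gain of order $1/h$ is the most one can ask for. It is a routine application of the method of Austrin and Mossel [13], included to calibrate our algorithm. A proof of the UGC has been announced in [12]. Our algorithmic results do not depend on it.

### B. Design & Analysis of `MatchSupplierSet`$(p)$

**Coverage form.** Fix $p$ and let $w_v=|\{r\in\widetilde R(p):D(v,r)>\tau\}|$.

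**Lemma 2.** $I(p,\mathcal M)=\sum_{v:\ \mathcal N_v\cap\mathcal M\neq\emptyset}w_v$.

In this subsection we delete all suppliers outside $\widetilde S(\alpha p)$. If none remains, we return $\emptyset$. Otherwise let $x$ be an optimal solution of the LP
$$\Lambda=\max\Big\{\sum_v w_v\min\{1,\lambda_v\}:\ \lambda_v=\sum_{s\in\mathcal N_v}x_s,\ \ x\ge0,\ \ \sum_sx_s=b\Big\}.\tag{1}$$
By Lemma 2, $\Lambda\ge I(p,\mathcal M)$ for every feasible $\mathcal M$. Independent rounding performs worst when $\lambda_v$ is near $1$. We call the users in
$$\mathcal C=\{v:3/4\le\lambda_v\le5/4\}$$
*critical*.

**Pairing kernels.** A *kernel* is a symmetric matrix $a$, indexed by suppliers, with
$$0\le a_{st}\le1,\qquad \sum_t x_ta_{st}\le1\quad\text{for every }s.$$
The entry $a_{st}$ measures how strongly we try to pair a draw of $s$ with a draw of $t$. Put
$$\Pi_v(a)=\sum_{s,t\in\mathcal N_v}x_sx_ta_{st}.$$
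Sums over $s,t$ always run over ordered pairs and include $s=t$. With $n=2b$ and $u_v=(1-\lambda_v/n)^n$, define
$$\Phi(a)=\sum_vw_v(1-u_v)+\sum_{v\in\mathcal C}w_vu_v\,\frac{4-\lambda_v}{45}\,\Pi_v(a).$$
Maximizing $\Phi$ over kernels is a second LP.

**Scoring a sample.** For a sequence $\sigma=(s_1,\dots,s_n)$ of suppliers, with repetitions allowed, define
$$K_v=|\{i:s_i\in\mathcal N_v\}|,\qquad B_{ij}=\sum_{l\ne i,j}(a_{s_is_l}+a_{s_js_l}),$$
$$\omega_{ij}=\sum_{v\in\mathcal C:\ s_i,s_j\in\mathcal N_v}w_v\,2^{-K_v}\,\frac{2}{K_v}.$$
The weight $\omega_{ij}$ is the credit for pairing positions $i$ and $j$, and $B_{ij}$ measures the competition for these positions. The score of $\sigma$ is
$$\Psi(\sigma)=\sum_vw_v(1-2^{-K_v})+\frac2{15}\sum_{v\in\mathcal C}w_v\!\!\sum_{\substack{i<j\\ s_i,s_j\in\mathcal N_v}}\!\!a_{s_is_j}\,2^{-K_v}\Big(3-\frac{1+B_{ij}}5-\frac{K_v}3\Big).$$

**Algorithm 1: `MatchSupplierSet`$(p)$**

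1. Solve (1) to obtain $x$.
2. Compute a kernel $a$ that maximizes $\Phi$.
3. Regard $s_1,\dots,s_n$ as independent draws from the distribution $x/b$. Fix them one at a time, each time maximizing the conditional expectation of $\Psi$.
4. Compute a maximum-weight perfect matching of $\{1,\dots,n\}$ under the weights $\omega_{ij}$.
5. Regard each matched pair as selecting one of its two suppliers by an independent fair coin. Fix the coins one at a time, each time maximizing the conditional expectation of $I(p,\cdot)$.
6. Return the better of the selected set and the greedy set of [1], which adds a supplier of largest marginal gain $b$ times.

**Theorem 2.** Algorithm 1 is deterministic, runs in polynomial time, and returns a feasible set $\hat{\mathcal M}$. For every kernel $a$,
$$I(p,\hat{\mathcal M})\ \ge\ \sum_vw_v(1-e^{-\lambda_v})+\sum_{v\in\mathcal C}w_ve^{-\lambda_v}\,\frac{4-\lambda_v}{45}\,\Pi_v(a).\tag{2}$$

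The first sum in (2) is the classical guarantee of LP rounding, and the second is the gain from pairing. Because (2) holds for every kernel, it is enough to prove that a good kernel exists. The algorithm never has to find lists or hub labels.

**Theorem 3.** $I(p,\hat{\mathcal M})\ge\big(1-\frac1e+\frac1{20eh}\big)\Lambda$.

**Theorem 4.** $I(p,\hat{\mathcal M})\ge\big(1-\frac1e+\frac1{10^4c}\big)\Lambda$.

The proofs use only that the weights are nonnegative. Both theorems therefore hold for weighted maximum coverage under a cardinality constraint, relative to its LP value.

### C. Design & Analysis of `ExactPrice`

We replace the price grid by the requesters' valuations. The experimental section of [1] already observes that a finite search over valuations is exhaustive.

**Algorithm 2: `ExactPrice`**

1. For each $p\in\{0\}\cup\{p_r:r\in\mathcal R\}$, run `MatchSupplierSet`$(p)$.
2. Return the price $\hat p$ and the set $\hat{\mathcal M}$ of largest revenue.

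**Theorem 5 (Main theorem).** Algorithm 2 is deterministic and runs in time polynomial in the input size, with an exponent independent of $h$, $c$, $b$ and $\tau$. On every instance of Problem 1,
$$R(\hat p,\alpha\hat p,\hat{\mathcal M})\ \ge\ \Big(1-\frac1e+\max\Big\{\frac1{20eh},\frac1{10^4c}\Big\}\Big)\mathrm{OPT}.$$

Compared with [1, Corollary 1], Theorem 5 drops the Lipschitz hypothesis, removes the additive loss, and raises the ratio. Together with Lemma 1 and Theorem 1, it gives the following.

**Corollary 1.** Algorithm 2 attains:

1. the ratio $1-\frac1e+\frac1{20e(d+1)}$ for $\tau=2$ on networks of degeneracy at most $d$;
2. the ratio $1-\frac1e+\frac1{20ek}$ for any $\tau$ on networks with hub labels of size $k$.

Under the UGC, both gains are optimal up to an absolute constant factor when $d,k\ge3$ and $\tau\ge2$.

Weak coloring numbers are bounded on every graph class of bounded expansion [10]. On each such class the gain is therefore a positive constant for every fixed $\tau$.

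## IV. Algorithms for Fair Division of Contribution

The Shapley division of [1] applies to our supplier set unchanged. By Lemma 2, in a random ordering of $\hat{\mathcal M}$, supplier $s$ is credited with $w_v$ exactly when it comes first in $\mathcal N_v\cap\hat{\mathcal M}$. Its share is therefore
$$\phi_s=\sum_{v:\ s\in\mathcal N_v}\frac{w_v}{|\mathcal N_v\cap\hat{\mathcal M}|}.$$
This is the known formula for coverage games [20], and it can be evaluated without sampling.

## V. Performance Evaluation

Our comparison is analytic, and we report no experiments. Each example has $\tau=2$ and one isolated requester. In the last two, the requester has valuation $1$ and the suppliers have valuation $0$.

**Grid search.** The greedy revenue is $(1-\alpha)p$ times an integer. The Lipschitz hypothesis of [1] therefore forces that integer to be constant on $(0,1]$. Without the hypothesis, grid search can earn nothing. Take $p_r=p_0$ and one supplier with $q_s=\alpha p_0$, where $p_0>0$ is off the grid. Only the price $p_0$ yields revenue.

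**Greedy selection.** The classical tight example for greedy has degeneracy and list width at most two. Take $b$ "column" suppliers, each with its own $K$ followers, where $b^b$ divides $K$. For $i=1,\dots,b$, a "row" supplier $i$ is followed by one private user and by a $1/b$ fraction of the users in each column who follow no earlier row. Greedy selects the rows, and its ratio tends to $1-(1-1/b)^b$ as $K$ grows. So no better analysis of the algorithm in [1] can give Theorem 3.

**Earlier guarantees.** Take $k$ suppliers, one follower for each pair of them, one user who follows all of them, and $b=\lfloor\sqrt k\rfloor$. A single list shows that $h\le2$. However, $b$, $f$, $\Delta$, $c$ and $k/b$ all diverge. So does the packing LP gap used in [5], which is at least $k/2$ on the pair followers. The guarantees of [2], [4], [5] and [6] all tend to $1-1/e$ on this family. Ours stays at least $1-1/e+1/(40e)$.

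## VI. Related Work

For maximum coverage, greedy attains $1-(1-1/b)^b$ [2] and pipage rounding attains $1-(1-1/f)^f$ [4]. Semidefinite programming attains $0.92$ when $f=2$ [7]. When $f$ is close to $h$, these frequency bounds have better constants than ours. Filmus, Schwartz and Smal [6] beat $1-1/e$ when the budget is a constant fraction of the number of sets. On sparse instances there are approximation schemes whose running time is exponential in $b$ [21].

The closest work is by Bhore, Chan and Manurangsi [5]. They turn an LP-relative $C$-approximation for packing disjoint sets into the ratio $1-1/e+\Omega(1/C^2)$, and they have $C=O(c)$. They also allow non-uniform costs, which we do not. Theorem 3 applies to families on which $C$ is unbounded. Theorem 4 improves their dependence on $c$. Its proof borrows their use of greedy to remove heavy sets, together with the sampling argument of Clarkson and Shor [17].

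Halving a set along a matching is a standard device in discrepancy theory [14]. Bansal, Srinivasan and Svensson [15] used strictly negative correlation within groups to beat independent rounding in scheduling. Our derandomization uses pessimistic estimators [16]. List width relaxes the contiguity and linearity parameters of graph encoding [18], and Dvořák [19] used weak coloring numbers to approximate distance domination. To our knowledge, the kernel LP and the bounds derived from it are new.

## VII. Conclusions

We gave a deterministic polynomial-time pricing algorithm with ratio $1-1/e+1/(20eh)$ on instances of list width $h$. Under the UGC, the order of this gain is optimal for $h\ge3$ and $\tau\ge2$. We have not determined the best constant in front of $1/h$, and we do not claim that the dependence on $c$ is optimal.

## Appendix: Proofs

### Proof of Lemma 1

(a) For each $z\in\mathcal U$, list the suppliers $s$ with $z\in H^-(s)$ in increasing order of $D(z,s)$. For $z\in H^+(v)$, the entries with $D(v,z)+D(z,s)\le\tau-1$ form a prefix of this list. By the triangle inequality, the prefix lies in $\mathcal N_v$. By hypothesis, these at most $k$ prefixes cover $\mathcal N_v$. Each supplier occurs in at most $k$ lists.

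(b) Given a linear order of $\mathcal U$, let $H(u)$ be the set of users $z$ such that some undirected path from $u$ to $z$ has length at most $\tau-1$ and has $z$ as its least vertex. The hypothesis means that some order has $|H(u)|\le k$ for all $u$. If $s\in\mathcal N_v$, the least vertex on a shortest directed path from $v$ to $s$ lies in $H(v)\cap H(s)$. So (a) applies.

(c) Use one list for the suppliers of each community.

(d) If $f\le k$, use a single list and singleton intervals. If $\Delta\le k$, make each $\mathcal N_v$ a list. ∎

### Proof of Theorem 1

**Tools.** We use the standard biregular form of the UGC [11]. An instance is a biregular bipartite graph with sides $A$ and $A'$, with a permutation $\pi_{yz}$ of $[L]$ on each edge $(y,z)$. A labeling $\ell$ satisfies the edge if $\pi_{yz}(\ell(z))=\ell(y)$. The conjecture states that for every $\gamma>0$ there is an $L$ for which it is NP-hard to distinguish two cases: some labeling satisfies a $1-\gamma$ fraction of the edges, or none satisfies more than a $\gamma$ fraction.

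We also use this special case of a theorem of Mossel, as stated in [13, Theorem 2.5].

> Let $Q$ be finite, and let $\mu$ be a pairwise independent distribution on $Q^k$ with uniform marginals and full support. For every $\eta>0$ there are $\theta>0$ and $m$, independent of $L$, such that the following holds. If $F:Q^L\to[0,1]$ has low-degree influences $\mathrm{Inf}^{\le m}_i(F)<\theta$ for all $i$, then $\big|\mathbb E\prod_{j=1}^kF(\xi^j)-(\mathbb EF)^k\big|\le\eta$. Here the tuples $(\xi^1_i,\dots,\xi^k_i)$, $i\in[L]$, are independent with law $\mu$.

Low-degree influences are convex in $F$. For $[0,1]$-valued $F$, each is at most $1$ and their sum is at most $m$.

**Construction.** Let $Q=[k-1]$ and $\nu=1/(k-1)$. Define a distribution $\mu_0$ on $Q^k$ as follows. With probability $\nu^2$, all coordinates equal $1$. Otherwise one uniformly chosen coordinate equals $1$, and the others are independent and uniform in $Q\setminus\{1\}$.

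A given coordinate equals $1$ with probability $\nu^2+(1-\nu^2)/k=\nu$, and two given coordinates both equal $1$ with probability $\nu^2$. Hence $\mu_0$ is pairwise independent with uniform marginals. For a small rational $\eta>0$, let $\mu=(1-\eta)\mu_0+\eta\cdot\text{uniform}$.

The suppliers are the elements of $A'\times Q^L$, all with valuation $0$, and $b=\nu|\mathcal S|$. There is one isolated requester, with valuation $1$. To generate an *audience user*, choose a uniform $y\in A$, independent uniform neighbors $z_1,\dots,z_k$ of $y$, and $\xi^1,\dots,\xi^k$ as above. This user follows the suppliers $(z_j,\xi^j\circ\pi_{yz_j})$ for $j\in[k]$.

Create $T\ge b/\eta$ audience users, representing each outcome in exact proportion to its probability. A polynomial $T$ suffices, because $k$, $L$ and $\eta$ are constants. There are no other edges. Each audience user has degree at most $k$, so the degeneracy is at most $k$. The labels $H^+(v)=\mathcal N_v$ and $H^-(s)=\{s\}$ have size at most $k$, so $h\le k$.

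The price $1$ is optimal, and $I(1,\mathcal M)$ equals $|\mathcal M|$ plus the number of covered audience users.

**Completeness.** Given a labeling $\ell$ that satisfies a $1-\gamma$ fraction of the edges, select the $b$ suppliers $(z,\xi)$ with $\xi_{\ell(z)}=1$. An audience user is covered if its $k$ edges $(y,z_j)$ are satisfied and $\xi^j_{\ell(y)}=1$ for some $j$. Thus $I\ge(1-k\gamma-\eta)T$.

**Soundness.** Suppose no labeling satisfies more than a $\gamma$ fraction of the edges, and let $|\mathcal M|\le b$. Put
$$F_z(\xi)=\mathbf 1[(z,\xi)\notin\mathcal M],\qquad F_y(\xi)=\mathbb E_{z\sim y}F_z(\xi\circ\pi_{yz}).$$
By regularity, $\mathbb E_y\mathbb EF_y\ge1-\nu$. The uncovered fraction of the audience is $\mathbb E_y\mathbb E\prod_jF_y(\xi^j)$.

Call $y$ *bad* if $\mathrm{Inf}_i^{\le m}(F_y)\ge\theta$ for some $i$, and label it with such an $i$. By convexity, at least a $\theta/2$ fraction of its neighbors $z$ have $\mathrm{Inf}^{\le m}_{\pi_{yz}^{-1}(i)}(F_z)\ge\theta/2$. Each $F_z$ has at most $2m/\theta$ coordinates of low-degree influence at least $\theta/2$. Label $z$ with a random one of them, if there is any. In expectation this satisfies at least a $\Pr[y\text{ bad}]\,\theta^2/(4m)$ fraction of the edges. So $\Pr[y\text{ bad}]\le4m\gamma/\theta^2$.

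Choose $\gamma$ so that $4m\gamma/\theta^2\le\eta$ and $k\gamma\le\eta$. By Mossel's theorem and Jensen's inequality, the uncovered fraction is at least $(1-\nu)^k-2\eta$. Hence $I\le(1-(1-\nu)^k+3\eta)T$.

Finally, $(1-\nu)^{k-2}>1/e$. Also $(1-\nu)^2\ge1-\frac9{4k}$, since this is equivalent to $(k-3)^2\ge0$. Therefore $1-(1-\nu)^k<1-\frac1e+\frac9{4ek}$, and a small enough $\eta$ gives the theorem. ∎

### Proof of Lemma 2

Let $r\in\widetilde R(p)$ and $D(v,r)>\tau$. A path from $v$ to $r$ of length at most $\tau$ in the new graph must use a new edge. The first new edge leaves some $s\in\mathcal M$ with $D(v,s)\le\tau-1$. Conversely, any such $s$ gives a path of length at most $\tau$ through the edge $(s,r)$. Summing over $v$ and $r$ proves the formula. ∎

### Proof of Theorem 2

In Steps 1–3, $a$ is the kernel computed in line 2.

**Step 1: the output has value at least $\Psi(\sigma)$.** Fix $\sigma$ and a perfect matching $P$, and toss the coins of line 5. If both suppliers of some pair lie in $\mathcal N_v$, then $v$ is surely covered. Otherwise the $K_v$ positions that cover $v$ lie in distinct pairs, and $v$ is covered with probability $1-2^{-K_v}$. At most $K_v/2$ pairs lie inside $\mathcal N_v$. The expected coverage is therefore at least
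$$\sum_vw_v(1-2^{-K_v})+\sum_{\{i,j\}\in P}\omega_{ij}.\tag{3}$$
Line 5 attains at least this value with at most $b$ suppliers.

To bound the weight of the best matching, mark each pair $\{i,j\}$ independently with probability $a_{s_is_j}$, and order the marked pairs uniformly at random. Accept a marked pair if it precedes every other marked pair that meets it. The accepted pairs form a matching.

The expected number of other marked pairs meeting $\{i,j\}$ is $B_{ij}$. By Jensen's inequality, $\{i,j\}$ is accepted with probability at least $a_{s_is_j}/(1+B_{ij})$. The weights are nonnegative and every matching extends to a perfect one. So the matching of line 4 has weight at least
$$\sum_{i<j}\frac{a_{s_is_j}\,\omega_{ij}}{1+B_{ij}}.\tag{4}$$

For $y,z>0$, the AM–GM inequality gives $1/(yz)\ge3-y-z$. Taking $y=(1+B_{ij})/5$ and $z=K_v/3$ yields
$$\frac{2}{(1+B_{ij})K_v}\ge\frac2{15}\Big(3-\frac{1+B_{ij}}5-\frac{K_v}3\Big).$$
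Together with (3) and (4), this shows $I(p,\hat{\mathcal M})\ge\Psi(\sigma)$.

**Step 2: $\mathbb E\Psi\ge\Phi(a)$.** Each draw equals $s$ with probability $2x_s/n$. Hence $\mathbb E\,2^{-K_v}=(1-\lambda_v/n)^n=u_v$, which accounts for the first sum in $\Phi$.

Now fix $v\in\mathcal C$ and $i<j$, and write $\lambda=\lambda_v$. Condition on $s_i=s$ and $s_j=t$, where $s,t\in\mathcal N_v$. For any function $g$ of the other draws,
$$\mathbb E[2^{-K_v}g]=\tfrac14(1-\lambda/n)^{n-2}\,\widetilde{\mathbb E}[g].$$
Under $\widetilde{\mathbb E}$ the other draws are independent. Each equals $s'$ with probability $x_{s'}/(n-\lambda)$ if $s'\in\mathcal N_v$, and with probability $2x_{s'}/(n-\lambda)$ otherwise. The kernel constraint and $\lambda\le2$ give
$$\widetilde{\mathbb E}B_{ij}\le\frac{4(n-2)}{n-\lambda}\le4,\qquad \widetilde{\mathbb E}K_v=2+\frac{(n-2)\lambda}{n-\lambda}\le2+\lambda.$$
So the bracket in $\Psi$ has $\widetilde{\mathbb E}$-mean at least $(4-\lambda)/3$. Summing over $s,t$ and $i<j$, user $v$ contributes to the second sum of $\mathbb E\Psi$ at least
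$$w_v\cdot\frac2{15}\binom n2\frac{4\Pi_v(a)}{n^2}\cdot\frac14\Big(1-\frac\lambda n\Big)^{n-2}\frac{4-\lambda}3
= w_v\Big(1-\frac1n\Big)\Big(1-\frac\lambda n\Big)^{n-2}\frac{4-\lambda}{45}\,\Pi_v(a).$$
For $\lambda\in[3/4,5/4]$ and $n\ge2$ we have $\lambda^2/n\le2\lambda-1$, that is, $1-1/n\ge(1-\lambda/n)^2$. The contribution is thus at least $w_vu_v\frac{4-\lambda}{45}\Pi_v(a)$, as required.

**Step 3: running time.** Expand $B_{ij}$ and the linear occurrence of $K_v$ as sums over positions. Then $\Psi$ is a constant plus polynomially many terms. Each term is $\prod_l2^{-\mathbf 1[s_l\in\mathcal N_v]}$ times a function of at most three draws. Its conditional expectation is found by enumerating those draws and multiplying the expectations of the remaining independent factors. All numbers are rationals of polynomial length. The other lines solve two LPs and a matching problem, fix $b$ coins, and run greedy.

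**Step 4: conclusion.** Line 3 produces $\sigma$ with $\Psi(\sigma)\ge\mathbb E\Psi$. By Steps 1 and 2 and the choice in line 2, $I(p,\hat{\mathcal M})\ge\Phi(a)$ for every kernel $a$.

For $v\in\mathcal C$ we have $\Pi_v(a)\le\lambda_v^2$, so $\frac{4-\lambda_v}{45}\Pi_v(a)\le1$. The expression for $\Phi(a)$ is therefore nonincreasing in each $u_v$. Replacing $u_v$ by its upper bound $e^{-\lambda_v}$ gives (2). ∎

### Proof of Theorem 3

**A kernel from the lists.** Take lists as in Definition 1. Represent each supplier $s$ by its own segment $\Omega_s$ of length $x_s$. Each list places the segments of its suppliers end to end on a line, in list order.

Put $\delta=1/(2h)$. Call two points of $\bigcup_s\Omega_s$ *close* if some list contains both and places them within distance $\delta$. Let $a_{st}$ be the fraction of $\Omega_s\times\Omega_t$ that consists of close pairs, with $a_{st}=0$ if $x_sx_t=0$. A point lies in at most $h$ lists, so the points close to it have measure at most $2\delta h=1$. Hence $a$ is a kernel.

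Fix a user $v$. The set $\bigcup_{s\in\mathcal N_v}\Omega_s$ has measure $\lambda_v$, and $\Pi_v(a)$ is the measure of the close ordered pairs in it. This set is a union of at most $h$ intervals on the lines. Assign each of its points to one interval that contains it.

Consider a point at distances $y$ and $z$ from the two ends of its interval. The points of that interval close to it have measure at least
$$\min\{\delta,y\}+\min\{\delta,z\}=2\delta-(\delta-y)_+-(\delta-z)_+ .$$
Over one interval, each subtracted term integrates to at most $\delta^2/2$. Therefore
$$\Pi_v(a)\ge2\delta\lambda_v-h\delta^2=\frac{\lambda_v-1/4}{h}.\tag{5}$$

**The ratio.** Let $\rho=1-\frac1e+\frac1{20eh}$, and note that $\rho<0.66$. We show that the coefficient of $w_v$ in (2) is at least $\rho\min\{1,\lambda\}$, where $\lambda=\lambda_v$.

The function $(1-e^{-\lambda})/\lambda$ is decreasing, and both $\frac43(1-e^{-3/4})$ and $1-e^{-5/4}$ exceed $0.7$. Hence
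$$1-e^{-\lambda}\ge0.7\min\{1,\lambda\}\qquad\text{for }v\notin\mathcal C.\tag{6}$$

For $v\in\mathcal C$, inequality (5) shows that the coefficient is at least
$$1-e^{-\lambda}+e^{-\lambda}\,\frac{(4-\lambda)(\lambda-1/4)}{45h}.$$

- If $1\le\lambda\le5/4$, then $(4-\lambda)(\lambda-1/4)\ge9/4$. The coefficient is at least $1-e^{-\lambda}(1-\frac1{20h})\ge\rho$.
- If $3/4\le\lambda\le1$, then $1-e^{-\lambda}\ge(1-1/e)\lambda$, $e^{-\lambda}\ge(2-\lambda)/e$ and $4-\lambda\ge3$. Moreover $(2-\lambda)(\lambda-\frac14)-\frac34\lambda=(1-\lambda)(\lambda-\frac12)\ge0$. So the last term is at least $\lambda/(20eh)$, and the coefficient is at least $\rho\lambda$.

Summing over $v$ gives $I(p,\hat{\mathcal M})\ge\rho\Lambda$. ∎

### Proof of Theorem 4

Assume $\Lambda>0$. For any set $\mathcal M$, the marginal gains of the suppliers, weighted by $x$, sum to
$$\sum_{v\text{ uncovered}}w_v\lambda_v\ge\Lambda-I(p,\mathcal M).$$
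Each greedy step therefore multiplies the deficit $\Lambda-I(p,\mathcal M)$ by at most $1-1/b$.

Consider the longest initial run of greedy steps that each gain at least $2\Lambda/b$. Let $Z$ be the set of users it covers, and let $\gamma\Lambda$ be their weight, so $\gamma\le1$. The run has at most $\gamma b/2<b$ steps. By maximality, every supplier covers weight less than $2\Lambda/b$ outside $Z$.

**Case 1: $\gamma\ge1/4$.** The final greedy deficit is at most $(1-\gamma)e^{\gamma/2-1}\Lambda\le\frac34e^{-7/8}\Lambda<0.32\Lambda$. This suffices.

**Case 2: the users outside $\mathcal C$ contribute at least $\Lambda/4$ to (1).** Using (2) with $a=0$ and (6), we get $I(p,\hat{\mathcal M})\ge(1-1/e+0.01)\Lambda$. This suffices.

**Case 3: neither holds.** Then $Y=\mathcal C\setminus Z$ contributes at least $\Lambda/2$ to (1). Put
$$W_{st}=\sum_{v\in Y:\ s,t\in\mathcal N_v}w_v,\qquad a_{st}=\frac{2b}{5\Lambda}W_{st}.$$
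We have $W_{st}\le2\Lambda/b$ and $\sum_tx_tW_{st}\le\frac54\cdot\frac{2\Lambda}b$, so $a$ is a kernel. Also
$$\sum_{s,t}x_sx_tW_{st}=\sum_{v\in Y}w_v\lambda_v^2\ge\tfrac38\Lambda.\tag{7}$$

Form a set $\mathcal T$ by including each supplier $s$ independently with probability $1-e^{-x_s}$. Then $\mathbb E|\mathcal T|\le b$. If $s\ne t$ and $W_{st}>0$, choose $v\in Y$ with $s,t\in\mathcal N_v$. We have
$$\Pr[\mathcal N_v\cap\mathcal T=\{s,t\}]=(e^{x_s}-1)(e^{x_t}-1)e^{-\lambda_v}\ge e^{-5/4}x_sx_t.$$
By Definition 2, these probabilities sum to at most $cb$ over unordered pairs. On the diagonal, $W_{ss}>0$ implies $x_s\le5/4$. Thus
$$\sum_{s,t:\ W_{st}>0}x_sx_t\le2e^{5/4}cb+\tfrac54b\le9cb.\tag{8}$$

By (7), (8) and the Cauchy–Schwarz inequality,
$$\sum_{v\in Y}w_v\Pi_v(a)=\frac{2b}{5\Lambda}\sum_{s,t}x_sx_tW_{st}^2\ge\frac{2b}{5\Lambda}\cdot\frac{(3\Lambda/8)^2}{9cb}=\frac{\Lambda}{160c}.$$
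On $\mathcal C$ we have $e^{-\lambda_v}(4-\lambda_v)/45>1/60$. So the second sum in (2) is at least $\Lambda/(9600c)$. The first sum is at least $(1-1/e)\Lambda$. ∎

### Proof of Theorem 5

Algorithm 2 calls Algorithm 1 at most $|\mathcal R|+1$ times, which gives the running time. The guarantee is trivial if $\mathrm{OPT}=0$.

Otherwise take an optimal pair $(p^*,\mathcal M^*)$, and let $p=\min\{p_r:r\in\widetilde R(p^*)\}$. Then $p\ge p^*$, $\widetilde R(p)=\widetilde R(p^*)$ and $\widetilde S(\alpha p)\supseteq\widetilde S(\alpha p^*)$. Hence $(p,\mathcal M^*)$ is also optimal.

Algorithm 2 tries this price, and there $(1-\alpha)p\Lambda\ge\mathrm{OPT}$. Theorems 3 and 4 complete the proof. ∎
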